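# A SHORT PROOF OF THE ASYMPTOTIC EQUIVALENCE OF MAXIMUM SMOOTHED LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A maximum smoothed likelihood estimator evaluates the log likelihood at finitely many points around a discretized, $n^{1/2}$-consistent starting value, and maximizes a surface fitted to the results. Ionides (2005) showed that, under local asymptotic normality and a quadratic approximation condition on the smoother, any two such estimators are asymptotically equivalent where they are defined. We prove this theorem directly, from one union bound and one comparison of the fitted surface at two points. The likelihood is expanded only at nonrandom parameter values, and no preliminary bound on the maximizer is needed.

**Key words and phrases:** Asymptotic efficiency, discretization, local asymptotic normality, maximum smoothed likelihood estimation, one-step estimator.

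## 1. Introduction

The idea of smoothing a likelihood before maximizing it goes back to Daniels (1960). Ionides (2005) defined a class of maximum smoothed likelihood estimators (MSLE) that includes the one-step estimator of Le Cam and Yang (2000, Section 6.3). His Theorem 1 states that, under local asymptotic normality (LAN), all members of the class agree to order $o_p(n^{-1/2})$. The result has since been used to motivate Monte Carlo inference by Ionides, Bretó, Park, Smith and King (2017) and Ning, Ionides and Ritov (2020). We know of no proof other than the original.

That proof has two stages. First, a lemma expands the log likelihood about the random starting value. This is done by truncating the starting value, expanding an auxiliary truncated likelihood, and then removing the truncation. Second, the maximizer of the smoothed log likelihood is asserted to be close to that of the approximating quadratic. This step needs justification, because the smoothing error may grow quadratically and the maximum is taken over all of $\mathbb R^d$. The routine course is to show that the maximizer is bounded in probability and then apply an argmax theorem. The shortcut of Hjort and Pollard (1993) does not apply, since the smoothed log likelihood need not be concave.

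The proof below dispenses with the lemma, the boundedness step and the argmax theorem. We show that if the estimator fails, it fails with appreciable probability from a single nonrandom starting value. We then rule this out by one inequality.

Both devices are classical. Counting the possible values of a discretized estimator is due to Le Cam; see Le Cam and Yang (2000), Kreiss (1987) and van der Vaart (1998, Section 5.7). Ionides applies the count to the remainder in his lemma, whereas we apply it to the conclusion of the theorem. Comparing a criterion at its maximizer and at the vertex of an approximating quadratic is familiar from Pollard (1985) and Sherman (1993). Our contribution is to combine the two so that no intermediate result is required.

Section 2 defines the estimators, and Section 3 states and proves the theorem. Section 4 gives two examples concerning the hypotheses, neither of which is used in the proof. Section 5 closes with some comments.

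## 2. The Class of Estimators

The definitions are those of Ionides (2005). Fix a finite, nonempty set $G\subset\mathbb R^d$.

**Definition 1.** A *smoother* $S$ assigns to each $g:G\to\mathbb R$ a function $S(g):\mathbb R^d\to\mathbb R$.

The only property of the smoother that we use is the following.

**(S1).** There is a constant $C$ such that, for all $g:G\to\mathbb R$, all polynomials $q$ of degree at most two, and all $t\in\mathbb R^d$,

$$|S(g)(t)-q(t)|\le C(1+t^Tt)\max_{s\in G}|g(s)-q(s)|.$$

The original condition is printed with a strict inequality. We use the weaker form, which is needed when $g=q$ on $G$. The accompanying geometric condition on $G$ is not required here.

Let $\{P_{\theta,n}:\theta\in\Theta\}$, $n\ge1$, be statistical experiments with $\Theta$ open in $\mathbb R^d$, and put $\Lambda_n(\theta,\phi)=\log(dP_{\theta,n}/dP_{\phi,n})$. The true parameter is $\theta_0$. The symbols $P$, $o_p$ and $O_p$ refer to $P_{\theta_0,n}$.

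The starting value $\tilde\theta_n$ is an estimator lying on a lattice $n^{-1/2}(z_1\mathbb Z\times\cdots\times z_d\mathbb Z)$, with fixed $z_1,\dots,z_d>0$, and satisfying

$$\tau_n:=n^{1/2}(\tilde\theta_n-\theta_0)=O_p(1). \tag{1}$$

The smoother is applied to

$$\lambda_n(t)=\Lambda_n(\tilde\theta_n+n^{-1/2}t,\ \tilde\theta_n),\qquad t\in G, \tag{2}$$

with any infinite or undefined value replaced by zero.

**Definition 2.** Let $S$ satisfy (S1). An *MSLE* is an estimator

$$\hat\theta_n=\tilde\theta_n+n^{-1/2}\hat t_n, \tag{3}$$

where $\hat t_n$ is any maximizer of $S(\lambda_n)$ over $\mathbb R^d$. It is left undefined if there is no maximizer.

For a quantity $X_n$ that may be undefined, $X_n=o_p(1)$ means that $P(X_n\text{ is defined and }|X_n|>\delta)\to0$ for each $\delta>0$.

## 3. Asymptotic Equivalence

The experiments have *LAN* at $\theta_0$ if there are a positive definite matrix $K$ and random vectors $\Delta_n\xrightarrow{d}N(0,K)$ such that

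$$\Lambda_n(\theta_0+n^{-1/2}t_n,\ \theta_0)=t_n^T\Delta_n-\tfrac12t_n^TKt_n+o_p(1) \tag{4}$$

for every bounded nonrandom sequence $t_n$. As usual, $\log0=-\infty$ in (4). The likelihood ratio there is therefore positive and finite with probability tending to one, a property of LAN on which Ionides also relies.

**Theorem 1** (Ionides (2005))**.** *Under LAN at $\theta_0$, every MSLE satisfies*

$$n^{1/2}(\hat\theta_n-\theta_0)-K^{-1}\Delta_n=o_p(1).$$

*Hence any two MSLEs satisfy $|\hat\theta_n-\hat\theta_n'|=o_p(n^{-1/2})$. They may differ in the smoother, the set $G$, the lattice, the starting value and the choice of maximizer.*

It is convenient to use the norm $\|t\|=(t^TKt/2)^{1/2}$. After enlarging $C$, (S1) holds with $\|t\|^2$ in place of $t^Tt$. With $Z_n=K^{-1}\Delta_n$, completing the square turns (4) into

$$\Lambda_n(\theta_0+n^{-1/2}t_n,\ \theta_0)=\|Z_n\|^2-\|t_n-Z_n\|^2+o_p(1). \tag{5}$$

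Informally, a point at distance $D$ from the vertex $Z_n$ loses $D^2$ in log likelihood, and the smoother can restore only a vanishing fraction of that loss.

**Proof of Theorem 1.** Fix $\delta>0$. Let $B_n$ be the event that $\hat t_n$ exists and $D_n:=\|\tau_n+\hat t_n-Z_n\|>\delta$. We must show that $P(B_n)\to0$.

Fix $M>0$. Since $\tau_n$ lies on a translate of a fixed lattice, it has at most $N$ possible values in the ball $\|u\|\le M$, where $N$ does not depend on $n$. Let $u_n$ be a nonrandom point of this ball maximizing $P(B_n,\ \tau_n=u)$. Then

$$P(B_n)\le P(\|\tau_n\|>M)+N\,P(B_n,\ \tau_n=u_n). \tag{6}$$

By (1), it suffices to show that the last probability tends to zero for each $M$.

Put $m_n=Z_n-u_n=O_p(1)$ and $q_n(t)=\|m_n\|^2-\|t-m_n\|^2$. For $t\in G$, subtract (5) at $u_n$ from (5) at $u_n+t$. Both logarithms are finite with probability tending to one, and their difference is then $\lambda_n(t)$ if $\tau_n=u_n$. As $G$ is finite,

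$$\epsilon_n:=C\max_{t\in G}|\lambda_n(t)-q_n(t)|\;\mathbf 1\{\tau_n=u_n\}=o_p(1).$$

On $B_n\cap\{\tau_n=u_n\}$ we have $D_n=\|\hat t_n-m_n\|$ and $S(\lambda_n)(\hat t_n)\ge S(\lambda_n)(m_n)$. Applying (S1) at these two points, and using $\|\hat t_n\|^2\le2\|m_n\|^2+2D_n^2$, gives

$$D_n^2=q_n(m_n)-q_n(\hat t_n)\le\epsilon_n\big(2+\|m_n\|^2+\|\hat t_n\|^2\big)\le\epsilon_n\big(2+3\|m_n\|^2+2D_n^2\big). \tag{7}$$

Dividing by $D_n^2>\delta^2$, we obtain

$$P(B_n,\ \tau_n=u_n)\le P\Big(1\le\epsilon_n\big\{2+\delta^{-2}(2+3\|m_n\|^2)\big\}\Big)\to0,$$

because $\epsilon_n=o_p(1)$ and $m_n=O_p(1)$. This proves the first assertion. The second follows by subtraction, since $K^{-1}\Delta_n$ depends only on the experiments. $\square$

**Remark.** If each $S(g)$ is upper semicontinuous, the same proof shows that the MSLE exists with probability tending to one. Redefine $B_n$ as the event that some $t$ with $\|\tau_n+t-Z_n\|>\delta$ satisfies $S(\lambda_n)(t)\ge S(\lambda_n)(Z_n-\tau_n)$. These are the only properties of $\hat t_n$ that were used, so the outer probability of $B_n$ tends to zero. Outside $B_n$, the supremum of $S(\lambda_n)$ equals its supremum over a compact ball, and is therefore attained. For such smoothers, Theorem 1 gives the efficient limit $n^{1/2}(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,K^{-1})$.

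## 4. Two Examples: The Role of the Hypotheses

**Example 1.** The discretization used in (6) cannot simply be dropped. Let

$$b_n(y)=\tfrac12\max(0,\ 1-n|y+1|),$$

and observe $X_n=\theta+n^{-1/2}Y_n$, where $Y_n$ has density proportional to $\exp\{-y^2/2+b_n(y)\}$. Under $\theta_0$,

$$\Lambda_n(\theta_0+n^{-1/2}t,\ \theta_0)=tY_n-\tfrac12t^2+b_n(Y_n-t)-b_n(Y_n).$$

The densities of $Y_n$ are uniformly bounded and converge almost everywhere to the standard normal density. Also, $b_n$ vanishes outside an interval of length $2/n$. Thus LAN holds with $K=1$ and $\Delta_n=Y_n$, and every MSLE equals $X_n+o_p(n^{-1/2})$.

Now take $G=\{-1,0,1\}$ and let $S$ be quadratic interpolation, which satisfies (S1) by Lagrange's formula. Starting from the unrounded value $\tilde\theta_n=X_n$, the values of $\lambda_n$ on $G$ are $-\tfrac12,0,0$. Hence $S(\lambda_n)(t)=(t-t^2)/4$, and (3) returns $X_n+\tfrac12n^{-1/2}$.

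**Example 2.** Replacing infinite logarithms by zero is harmless in (2), but the replacement must not be made in the hypothesis (4). Take $\theta_0=1$ and $P_{\theta,n}=N(\theta,1/n)$, with one exception: when $n=k^2+1$ for an integer $k\ge1$ and $\theta=kn^{-1/2}$, let $P_{\theta,n}$ be the point mass at $\theta$. The exceptional parameter has local coordinate $k-n^{1/2}\to0$, so (4) would hold if $\log0$ were recorded as zero.

Let $\tilde\theta_n$ be the observation rounded to the nearest point of $n^{-1/2}\mathbb Z$. Along $n=k^2+1$, it equals the exceptional parameter with probability bounded away from zero. On that event $\lambda_n=0$, so (S1) forces $S(\lambda_n)=0$ and every $t$ is a maximizer. The choices $\hat t_n=0$ and $\hat t_n=1$ then give estimators that are not equivalent. Thus the theorem requires LAN in its usual sense.

## 5. Discussion

The quadratic growth allowed in (S1) matches the quadratic decay of the limiting log likelihood. For this reason the single inequality (7) excludes nearby and distant false maxima together, without continuity or concavity of the fitted surface.

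The proof of Theorem 1 uses the normal limit of $\Delta_n$ only through $\Delta_n=O_p(1)$, so the equivalence holds whenever (4) does with $\Delta_n$ bounded in probability. It is also unchanged if each value of $\lambda_n$ is computed with an $o_p(1)$ error, since that error is absorbed into $\epsilon_n$. Monte Carlo errors that do not vanish fall outside the argument. Ning, Ionides and Ritov (2020) treat such errors by working on a larger neighborhood under stronger regularity conditions.

## References

Daniels, H. E. (1960). The asymptotic efficiency of a maximum likelihood estimator. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 151-163. University of California Press, Berkeley.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Ionides, E. L. (2005). Maximum smoothed likelihood estimation. *Statist. Sinica* **15**, 1003-1014.

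Ionides, E. L., Bretó, C., Park, J., Smith, R. A. and King, A. A. (2017). Monte Carlo profile confidence intervals. arXiv:1612.02710.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.* **15**, 112-133.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*. 2nd edition. Springer, New York.

Ning, N., Ionides, E. L. and Ritov, Y. (2020). Scalable Monte Carlo inference and rescaled local asymptotic normality. arXiv:2007.00723.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1**, 295-313.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61**, 123-137.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.
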